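# A SHORT PROOF OF CHAOS FOR FAST HETEROGENEOUS LEARNING IN ASYMMETRIC TWO-STRATEGY CONGESTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a population whose members differ in initial beliefs and learning rates, and who use multiplicative weights in a linear congestion game with two strategies. Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras proved that if the two cost functions differ and the learning rates tend pointwise to infinity, then eventually the dynamics has periodic orbits of all periods and is Li-Yorke chaotic. We prove this theorem in full generality by evaluating one map at three points that depend only on the costs. No derivative or higher iterate has to be estimated. The only dynamical result used is the original theorem of Li and Yorke, and we also prove directly the case of it that we need. The same three points give an explicit sufficient condition for chaos.

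## 1. Introduction

Multiplicative Weights Update (MWU) is a basic model of learning from past costs [1]. In congestion games its behavior depends on the learning rate: cautious agents approach an equilibrium, whereas aggressive agents may overshoot it forever. Palaiopanos, Panageas and Piliouras [9] found Li-Yorke chaos in a particular two-agent game. Chotibut, Falniowski, Misiurewicz and Piliouras [6, 5] showed that, for a homogeneous population facing two different linear costs, every sufficiently large learning rate produces chaos. This was extended to a class of Follow-the-Regularized-Leader algorithms in [2].

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [3] allow an arbitrary probability space of types, each with its own belief and learning rate. They reduce the dynamics to a map of the real line. Their main result, Theorem 3.7 of [3], says that for asymmetric costs this map becomes chaotic as the learning rates tend to infinity, with no uniformity over the types.

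In this note we give a short proof of that theorem. For fast learners the map moves negative points to the right by about $1-b$ and positive points to the left by about $b$, where $b$ is the equilibrium flow. If $b<1/2$ and $\varepsilon$ is small, it therefore overshoots the first two steps of the cycle
$$\varepsilon\ \to\ -\varepsilon\ \to\ b+\varepsilon\ \to\ \varepsilon$$
and falls short on the third. Two applications of the intermediate value theorem then give the hypothesis of Li and Yorke [8].

The model and the reduction to the line come from [3], and we reprove what we use. For a single type, the limiting piecewise translation is studied in [4]. Passing from three points to chaos is a classical covering argument. The simplification lies in the choice of the points, which makes the heterogeneity irrelevant.

## 2. Model

The types of agents form a probability space $(\Omega,\mu)$. A state is a measurable function $\zeta\colon\Omega\to(0,1)$, where $\zeta(\omega)$ is the fraction of type $\omega$ that plays the first strategy. With total demand $N$ and flow $x=\int\zeta\,d\mu$, the two strategies cost $\alpha Nx$ and $\beta N(1-x)$, where $\alpha,\beta>0$. These costs agree exactly when $x$ equals $b=\beta/(\alpha+\beta)\in(0,1)$.

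Given a measurable learning rate $a\colon\Omega\to(0,\infty)$, one round of MWU replaces $\zeta$ by
$$F_a(\zeta)=\frac{\zeta}{\zeta+(1-\zeta)\exp\left(a\left(\int\zeta\,d\mu-b\right)\right)}.\tag{1}$$

**Definition 1** (Li-Yorke chaos)**.** Let $f$ be a map of a metric space into itself. Points $x,y$ form a *Li-Yorke pair* if
$$\liminf_{n\to\infty}\operatorname{dist}(f^n(x),f^n(y))=0<\limsup_{n\to\infty}\operatorname{dist}(f^n(x),f^n(y)).$$
A set is *scrambled* if any two distinct points of it form such a pair. The map is *Li-Yorke chaotic* if it has an uncountable scrambled set.

By a period we always mean a least period. We use the following case of [8, Theorem 1].

**Theorem** (Li and Yorke)**.** *If $f\colon\mathbb R\to\mathbb R$ is continuous and $f^2(p)<f(p)<p\le f^3(p)$ for some $p$, then $f$ has periodic orbits of all periods and is Li-Yorke chaotic.*

## 3. Analysis

Fix an arbitrary state $\xi$. Following [3], for $s\in\mathbb R$ put
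$$\xi_{a,s}=\frac{\xi}{\xi+(1-\xi)e^{sa}},\qquad H_a(s)=\int\xi_{a,s}\,d\mu,\qquad G_a(s)=s+H_a(s)-b.\tag{2}$$
Since $0<\xi_{a,s}<1$, we have $0<H_a<1$, and $H_a$ and $G_a$ are continuous by dominated convergence.

**Topological conjugacy.** The first two lemmas serve to translate statements about $G_a$ into statements about the population. The proof of the main theorem does not use them.

**Lemma 3.1.** *The map $s\mapsto\xi_{a,s}$ is injective, $\xi_{a,0}=\xi$, and $F_a(\xi_{a,s})=\xi_{a,G_a(s)}$.*

*Proof.* A state $\zeta$ is determined by its odds $(1-\zeta)/\zeta$. The odds of $\xi_{a,s}$ are $e^{sa}(1-\xi)/\xi$, which gives the first two claims. By (1), applying $F_a$ multiplies these odds by $e^{(H_a(s)-b)a}$, which gives the third. $\square$

**Lemma 3.2.** *The map $G_a$ has exactly one fixed point $s^*$, and $|G_a^n(s)-s^*|\le\max\{|s-s^*|,1\}$ for all $s\in\mathbb R$ and $n\ge0$.*

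*Proof.* The function $H_a$ is strictly decreasing. By dominated convergence its limits at $-\infty$ and $+\infty$ are $1$ and $0$. Hence $H_a(s^*)=b$ for exactly one $s^*$. For $s\ne s^*$ the numbers $s-s^*$ and $H_a(s)-b$ have opposite signs, so for all $s$
$$|G_a(s)-s^*|=\big|\,|s-s^*|-|H_a(s)-b|\,\big|.\tag{3}$$
The right side is at most $\max\{|s-s^*|,1\}$, and induction completes the proof. $\square$

**Dependence on learning rate.** We first restate the Li-Yorke condition in a form that involves no iterates.

**Lemma 3.3.** *Let $f\colon\mathbb R\to\mathbb R$ be continuous, and let $u<v<w$ satisfy*
$$f(u)>w,\qquad f(v)<u,\qquad f(w)>v.$$
*Then $f$ has periodic orbits of all periods and is Li-Yorke chaotic.*

*Proof.* Since $f(v)<u<f(u)$, there is $q\in(u,v)$ with $f(q)=u$. Since $f(v)<q<f(w)$, there is $p\in(v,w)$ with $f(p)=q$. The inequalities $u<q<p<f(u)$ now read $f^2(p)<f(p)<p<f^3(p)$, so the theorem of Li and Yorke applies. $\square$

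The Supplementary Information below proves this lemma without any citation. We come to the main theorem.

**Theorem 3.4** ([3, Theorem 3.7])**.** *Let $b\ne1/2$, and let measurable functions $a_k\colon\Omega\to(0,\infty)$ tend pointwise to infinity. Then for all sufficiently large $k$ the map $G_{a_k}$ has periodic orbits of all periods and is Li-Yorke chaotic.*

*Proof.* Replacing $(\xi,b)$ by $(1-\xi,1-b)$ in (2) replaces $G_a$ by its mirror image $s\mapsto-G_a(-s)$. So we may assume that $b<1/2$. Fix $\varepsilon$ with $0<2\varepsilon<\min\{b,1-2b\}$.

Pointwise, $\xi_{a_k,-\varepsilon}\to1$ and $\xi_{a_k,\varepsilon}\to0$. By dominated convergence, $G_{a_k}(-\varepsilon)\to1-b-\varepsilon$ and $G_{a_k}(\varepsilon)\to\varepsilon-b$. Thus, for $a=a_k$ and all large $k$,
$$G_a(-\varepsilon)>b+\varepsilon,\qquad G_a(\varepsilon)<-\varepsilon,\qquad G_a(b+\varepsilon)>\varepsilon,\tag{4}$$
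where the last inequality holds because $H_a>0$. Apply Lemma 3.3 to the points $-\varepsilon<\varepsilon<b+\varepsilon$. $\square$

The conclusion passes to the population, on the invariant curve $\Gamma_a=\{\xi_{a,s}:s\in\mathbb R\}$ through $\xi$. Give $\Gamma_a$ any metric for which $s\mapsto\xi_{a,s}$ is continuous. The $L^1(\mu)$ distance qualifies, and so does every metric that induces the topology of pointwise convergence on $\Gamma_a$.

**Corollary 3.5** ([3, Corollary 3.8])**.** *Under the assumptions of Theorem 3.4, for each state $\xi$ and all sufficiently large $k$, the restriction of $F_{a_k}$ to $\Gamma_{a_k}$ has periodic orbits of all periods and is Li-Yorke chaotic.*

*Proof.* By Lemma 3.1, the map $s\mapsto\xi_{a_k,s}$ is injective and carries orbits to orbits, so it preserves periods. By Lemma 3.2, any two orbits of $G_{a_k}$ lie in a compact interval. A continuous injection of a compact interval into a metric space is uniformly continuous, and so is its inverse. Hence Li-Yorke pairs are carried to Li-Yorke pairs. $\square$

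Since (4) requires estimates of only two integrals, we can also say how fast is fast enough. A small part of the population may have arbitrary learning rates.

**Proposition 3.6.** *Let $b\ne1/2$ and $\varepsilon=\frac14\min\{b,1-b,|1-2b|\}$. Suppose that*
$$a\ge\frac1\varepsilon\log\frac1{\varepsilon\,\xi(1-\xi)}\tag{5}$$
*outside a set of measure at most $\varepsilon$. Then $G_a$ has periodic orbits of all periods and is Li-Yorke chaotic.*

*Proof.* The hypothesis is unchanged when $(\xi,b)$ is replaced by $(1-\xi,1-b)$, so let $b<1/2$. Wherever (5) holds,
$$\xi_{a,\varepsilon}<\frac{\xi}{1-\xi}e^{-\varepsilon a}<\varepsilon,\qquad 1-\xi_{a,-\varepsilon}<\frac{1-\xi}{\xi}e^{-\varepsilon a}<\varepsilon.$$
Hence $H_a(\varepsilon)<2\varepsilon$ and $H_a(-\varepsilon)>1-2\varepsilon$. It follows that $G_a(\varepsilon)<3\varepsilon-b\le-\varepsilon$ and $G_a(-\varepsilon)>1-b-3\varepsilon\ge b+\varepsilon$. So (4) holds and Lemma 3.3 applies. $\square$

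In particular, Theorem 3.4 remains true if $a_k\to\infty$ only in measure, because the right side of (5) is a finite measurable function.

**Time averages and equilibrium.** The two companion theorems of [3] follow quickly from Lemmas 3.1 and 3.2, and we include them for completeness. Part (i) below is [3, Theorem 3.9], proved by the summation idea of [6]. Part (ii) contains [3, Theorem 3.5], which assumes $\sup a<8$.

**Proposition 3.7.** *Let $b\in(0,1)$ be arbitrary.*

(i) *For every learning rate $a$ and every $T\ge1$,*
$$\left|\sum_{n=0}^{T-1}\int F_a^n(\xi)\,d\mu-Tb\right|\le2|s^*|+1.$$
*In particular, the time average of the flow tends to $b$.*

(ii) *If $\int a\,d\mu\le8$, then every orbit of $G_a$ converges to $s^*$, and $F_a^n(\xi)\to\xi_{a,s^*}$ pointwise.*

*Proof.* (i) By Lemma 3.1, $\int F_a^n(\xi)\,d\mu-b=G_a^{n+1}(0)-G_a^n(0)$. These terms add up to $G_a^T(0)$, and Lemma 3.2 gives the bound.

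(ii) For each type, $|\partial_s\xi_{a,s}|=a\,\xi_{a,s}(1-\xi_{a,s})\le a/4$, with equality for at most one $s$. Therefore $0<|H_a(s)-b|<2|s-s^*|$ for $s\ne s^*$, and (3) gives $|G_a(s)-s^*|<|s-s^*|$. Along an orbit the distance to $s^*$ thus decreases to some $r\ge0$. An accumulation point $t$ of the orbit satisfies $|G_a(t)-s^*|=r=|t-s^*|$, so $t=s^*$ and $r=0$. The claim about $F_a$ follows from Lemma 3.1. $\square$

## 4. Discussion

The shortest earlier argument that we know is the one for a single type [6, Theorem 3.11 and Corollary 3.12]. For $b<1/2$, it chooses an initial flow $x$ between $3b-1$ and $b$, and uses a formula for the iterates of the update map $f$ to obtain $f^3(x)<x<f(x)$. A theorem of Li, Misiurewicz, Pianigiani and Yorke [7] then gives period three. The theorems of Sharkovsky and of Li and Yorke complete the argument.

The proof of Theorem 3.4 needs neither the iterate formula, nor [7], nor Sharkovsky's theorem, and it treats every population at once. Its three points do not depend on $\mu$, $\xi$ or $k$. It uses nothing about $H_a$ except continuity, the bounds $0<H_a<1$, and the values at $\pm\varepsilon$. The proof of [3, Theorem 3.7] appears in a separate supplement, and we were unable to consult it. Our comparison is therefore with [6], and some overlap with that supplement is possible.

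The asymmetry of the costs enters only through the first inequality of (4): the jump $1-b$ to the right must exceed the jump $b$ to the left. The assumption cannot be dropped. For one type and $b=1/2$, every orbit converges to a fixed point or to an orbit of period two [6, Theorem 3.8]. We do not claim that the threshold (5) is sharp.

## Supplementary Information: a direct proof of Lemma 3.3

A reader who accepts the theorem of Li and Yorke can skip this section. It shows that Theorem 3.4 rests only on dominated convergence, the intermediate value theorem and compactness. The method is the standard one of covering intervals and horseshoes; see [8, 10].

All intervals named below are compact. For a continuous map $g$, the intermediate value theorem gives two facts.

(a) If $g(P)\supset P$, then $g$ has a fixed point in $P$. To see this, compare $g(x)$ with $x$ at points of $P$ mapped to the two endpoints of $P$.

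(b) If $g(P)\supset Q$, then $g(P')=Q$ for some interval $P'\subset P$. As the endpoints of $P'$, take a closest pair of points of $P$ mapped to the two endpoints of $Q$.

By continuity, choose $v'\in(v,w)$ with $f(v')<u$. Put $D=[u,w]$, $J_0=[u,v]$ and $J_1=[v',w]$. Then $J_0$ and $J_1$ are disjoint subintervals of $D$, and
$$f(J_0)\supset D,\qquad f(J_1)\supset J_0.$$

**All periods.** By (a), $f$ has a fixed point in $J_0$. For $n\ge2$, apply (b) backwards along the chain $J_1\to J_0\to\dots\to J_0\to J_1$ with $n$ arrows. This gives an interval $P\subset J_1$ with $f^i(P)\subset J_0$ for $0<i<n$ and $f^n(P)=J_1$. By (a), $f^n$ has a fixed point in $P$. Its period is $n$, since $J_0\cap J_1=\emptyset$.

**A scrambled set.** Call an interval $P\subset D$ *full* if $f^m(P)\supset D$ for some $m\ge1$, and fix one such $m=m(P)$. Both $J_0$ and $J_1$ are full, and we take $m(J_0)=m(J_1)=2$.

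By (b), a full interval $P$ has two subintervals that $f^{m(P)}$ maps onto $J_0$ and $J_1$. They are disjoint and full, and one of them is at most half as long as $P$. Hence there are full intervals $P_1,P_2,\dots$ whose lengths tend to zero.

For $t\in\{0,1\}^{\mathbb N}$, let $Q_1,Q_2,\dots$ be the list
$$P_1,\ J_{t_1},\quad P_2,\ J_{t_1},J_{t_2},\quad P_3,\ J_{t_1},J_{t_2},J_{t_3},\quad\dots$$
The times $n_j=\sum_{i<j}m(Q_i)$ increase strictly and do not depend on $t$. The sets
$$E_j=\{x: f^{n_i}(x)\in Q_i\text{ for all }i\le j\}$$
are compact and nested. Since $f^{m(Q_j)}(Q_j)\supset D\supset Q_{j+1}$, induction gives $f^{n_j}(E_j)=Q_j$, so they are nonempty. Pick $x_t\in\bigcap_jE_j$.

Let $t\ne t'$. The orbits of $x_t$ and $x_{t'}$ visit each $P_l$ simultaneously, so the lower limit of their distance is zero. Infinitely often one of them is in $J_0$ while the other is in $J_1$, so the upper limit is at least $v'-v>0$. Thus the points $x_t$ are distinct and form an uncountable scrambled set. $\square$
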